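# Sharp iteration counts for greedy Motzkin block Kaczmarz methods on systems of full row rank

Claude

*Autonomous unpublished manuscript*

**Summary.** The known convergence factor of the greedy Motzkin block Kaczmarz (GMBK) method involves block sizes that are not known in advance. We determine the worst-case iteration count of the method, up to absolute constants, over matrices with $m$ independent rows and squared condition number at most $K$. Let $\eta=(K-1)/(K+1)$ and $L=1+\log(1/\varepsilon)/\log(2/\eta)$. If $\eta m\ge C\log m$, the number of iterations needed to reduce the squared error by a factor $\varepsilon\le1/2$ has order $m(K-1)L$. For the variant whose threshold is a fixed fraction of the maximum residual, the order is $m(K-1)^2L$, provided that $K\le2$ and $\eta^2m\ge C\log m$. We also construct square matrices of bounded condition number on which, for a Gaussian solution and with probability $0.99$, the GMBK method needs $\Omega(m)$ iterations to reach relative squared error $c/m$.

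## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $x_\star=A^\dagger b$ be the least-norm solution of $Ax=b$. The Kaczmarz method projects the iterate onto one equation at a time. The equation may be drawn at random [1], chosen by the maximum residual rule as in the Motzkin method [2], or sampled among those that pass a threshold [3]. A block method treats a set $\mathcal I_k$ of equations at once:
$$x_{k+1}=x_k+A_{\mathcal I_k}^\dagger(b_{\mathcal I_k}-A_{\mathcal I_k}x_k).\tag{1}$$
Needell and Tropp [4] drew the blocks from a fixed partition, and Niu and Zheng [5] formed them by thresholding distances. The GMBK method of Zhang and Li [6] thresholds the squared residuals at the midpoint of their maximum and their weighted mean.

The decrease guaranteed in [6] contains the factor $|\mathcal I_k|$. This suggests that on a well-conditioned matrix the blocks are large and the iteration count hardly depends on $m$. The experiments in [6] include such matrices: their sparse random matrices are generated with reciprocal condition number $0.8$, and their solutions are Gaussian. However, the analysis ensures only $|\mathcal I_k|\ge1$.

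Refined upper bounds for greedy single-row rules are given in [7, 8], and sharp bounds for cyclic orders in [9, 10]. The closest lower bound we know is due to Stich, Raj and Jaggi [11]. They found a quadratic on which each step of steepest coordinate descent merely shifts and rescales the iterate. We borrow this idea of a self-similar orbit. Their example does not force small blocks, because its gradient entries vary slowly with the index and a fixed fraction of them pass the threshold.

We prove three results, with $K,\eta,L$ as in the Summary and $\varepsilon\le1/2$.

- If $\eta m\ge C\log m$, the worst-case count of the GMBK method has order $m(K-1)L$ (Theorem 1). The lower bound is linear in $m$ for every fixed $K>1$. As $K\to1$, the upper bound improves the standard estimate $O(m\log(1/\varepsilon))$ by an unbounded factor.
- If $K\le2$ and $\eta^2m\ge C\log m$, the variant without the mean term, also proposed in [6], has worst-case count of order $m(K-1)^2L$ (Theorem 2). The two thresholds of [6] therefore have different complexities.
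- A linear number of iterations can be necessary for Gaussian solutions too, at relative squared error $c/m$ and with a large constant condition number (Theorem 3).

Section 2 collects the notation and a counting lemma. Sections 3 and 4 treat the two thresholds, and Section 5 treats Gaussian solutions.

## 2 Notation and preliminaries

We write $A^{(i)}$ for the $i$-th row of $A$ and $\|\cdot\|$ for the Euclidean or spectral norm. Put
$$G=AA^T,\qquad K(A)=\frac{\lambda_{\max}(G)}{\lambda_{\min}(G)},\qquad e_k=x_\star-x_k,\qquad r_k=Ae_k,\qquad s_k=|\mathcal I_k|.$$
A row is *selected* at time $k$ if it belongs to $\mathcal I_k$. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $m\ge2$, $K>1$, $0<\varepsilon\le1/2$, and
$$\eta=\frac{K-1}{K+1},\qquad L=1+\frac{\log(1/\varepsilon)}{\log(2/\eta)}.$$

**Algorithm 1** (the GMBK method [6]). Start from $x_0\in{\rm R}(A^T)$. For $k=0,1,\dots$:

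1. Compute $P_k=\max_i|r_k^{(i)}|$ and $R_k=\big(\sum_i\|A^{(i)}\|^2|r_k^{(i)}|^2/\|A\|_F^2\big)^{1/2}$.
2. Put $\tau_k=\big((P_k^2+R_k^2)/2\big)^{1/2}$ and $\mathcal I_k=\{i:|r_k^{(i)}|\ge\tau_k\}$.
3. Update by (1).

The *$\xi$-variant*, for $0<\xi<1$, uses $\tau_k=\sqrt\xi\,P_k$ instead. Both rules satisfy $tP_k\le\tau_k\le P_k$, with $t=1/\sqrt2$ and $t=\sqrt\xi$ respectively.

Let $T$ be the first $k$ with $\|e_k\|^2\le\varepsilon\|e_0\|^2$. Let $T(m,K,\varepsilon)$ be its maximum for Algorithm 1 over all $A$ with $m$ independent rows and $K(A)\le K$, all $b$ and all $x_0\in{\rm R}(A^T)$. Define $T_\xi(m,K,\varepsilon)$ likewise for the variant.

The update (1) is equivalent to
$$r_{k+1}=r_k-Gy_k,\tag{2}$$
where $y_k$ is supported on $\mathcal I_k$ and makes $r_{k+1}$ vanish there. Also $\|e_k\|^2=r_k^TG^{-1}r_k$. An example is therefore specified by a positive definite $G$ and a vector $r_0$: take $A=G^{1/2}$, $b=r_0$ and $x_0=0$. The Pythagorean theorem gives
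$$\|e_k\|^2-\|e_{k+1}\|^2\ \ge\ \frac{1}{\lambda_{\max}(G)}\sum_{i\in\mathcal I_k}|r_k^{(i)}|^2\ \ge\ \frac{\|e_k\|^2}{mK}.\tag{3}$$

For the upper bounds we multiply the system by a scalar so that $E=G-I$ satisfies $\|E\|\le\eta$. Suppose that $\eta$ is small, and let $Y_{j,k}=\sum_{j\le l<k}y_l=G^{-1}(r_j-r_k)$. Then $\|Y_{j,k}\|\le3\|r_j\|$, and a row $i$ not selected during $[j,k)$ satisfies
$$r_k^{(i)}=r_j^{(i)}-(EY_{j,k})^{(i)},\qquad\text{where }\|EY_{j,k}\|\le3\eta\sqrt m\,P_j.\tag{4}$$
Since $\|y_k\|\le2P_k\sqrt{s_k}$, and by the definition of $T$, we also have
$$P_{k+1}\le\tau_k+2\eta P_k\sqrt{s_k},\qquad P_{T-1}^2\ge\frac{\varepsilon P_0^2}{Km}.\tag{5}$$

The following lemma bounds the total number of selected rows, counted with repetition.

**Lemma 1.** There are $\eta_0,C>0$, depending only on $t$, such that for $\eta\le\eta_0$ both rules satisfy $\sum_{k<T}s_k\le CmL$.

*Proof.* Put $\gamma=\eta^{2/3}$. Fix a time $j$ with $r_j\ne0$, normalize $P_j=1$, and let $j'$ be the first later time with $\tau_{j'}<\sqrt\gamma$. We claim that
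$$\sum_{j\le k<j'}s_k\le16m.\tag{6}$$
Let $f_i$ be the absolute residual of row $i$ at its first selection in $[j,j']$, with $f_i=0$ if there is none.

For $\sigma\in[\sqrt\gamma,1]$, let $k\in[j,j']$ be the first time with $\tau_k<\sigma$. If $f_i<\sigma$, then row $i$ is not selected during $[j,k)$, and $|r_k^{(i)}|<\sigma$. By (4), at most $9\eta^2m/\gamma^2=9\gamma m$ such rows have $|r_j^{(i)}|\ge\sigma+\gamma$. Hence
$$\|r_j\|^2-\sum_if_i^2\le\sum_i\int_0^12\sigma\,\mathbf 1\{f_i<\sigma\le|r_j^{(i)}|\}\,d\sigma\le\gamma m+2\gamma m+9\gamma m.$$
The three terms account for $\sigma<\sqrt\gamma$, for $\sigma>|r_j^{(i)}|-\gamma$, and for the remaining $\sigma$.

By (3), the squared residuals of all selections in $[j,j']$ sum to at most $K\|r_j\|^2\le\|r_j\|^2+3\eta m$. Repeated selections therefore contribute at most $15\gamma m$. Each one before $j'$ contributes at least $\gamma$, which proves (6).

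By (3), at most $Cm$ selections precede the first time at which $P_k\le\|r_0\|/\sqrt m$. Apply (6) repeatedly from that time. Each stage multiplies $P_k$ by at most $\eta^{1/3}/t\le\eta^{1/4}$. After $q$ stages the relative squared error is at most $K\eta^{q/2}$, so $O(L)$ stages suffice. ∎

## 3 The GMBK method

**Theorem 1.** There are absolute constants $c,C>0$ such that, whenever $\eta m\ge C\log m$,
$$c\,m(K-1)L\le T(m,K,\varepsilon)\le C\,m(K-1)L.$$
The lower bound is attained by square matrices with unit rows.

The difficulty in the upper bound is that $\tau_k$ is close to $P_k$ when the residual entries have nearly equal magnitudes. We measure this flatness by $p_k=1-R_k/P_k$, and first show that it cannot persist.

**Lemma 2.** Let $\eta\le\eta_0$, $j<k$ and $r_k\ne0$. If $S=\sum_{j\le l<k}s_l\le m/2$, then $S\le Cm(p_j+p_k+\eta)$.

*Proof.* We may assume that $q=p_j+p_k+\eta$ is below a small constant and that $P_j=1$. The weights in $R_j$ are $(1+O(\eta))/m$, so
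$$\sum_i(1-|r_j^{(i)}|^2)\le Cqm.$$
At least $m/2$ rows are not selected during $[j,k)$. The root mean square of $r_j$ over these rows is at least $1-Cq$. By (4), the same holds for $r_l$ with $j\le l\le k$.

Thus $P_l\ge1-Cq\ge1/2$, and every selected squared residual is at least $1/8$. Moreover $R_k=(1-p_k)P_k\ge1-Cq$. Now (3) gives
$$cS\le\|e_j\|^2-\|e_k\|^2\le\frac m{1-\eta}-(1-C\eta)mR_k^2\le Cqm.\qquad∎$$

*Proof of Theorem 1.* **Upper bound.** For $\eta>\eta_0$ the bound follows from (3), so let $\eta\le\eta_0$. We use the potential
$$\Phi_k=(1+\eta)P_k-R_k=(p_k+\eta)P_k,$$
and claim that
$$\Phi_{k+1}\le0.8\,\Phi_k+CP_k\big(\eta\sqrt{s_k}+s_k/m\big).\tag{7}$$
If $R_k\le P_k/10$, then $\tau_k\le0.72P_k\le0.8(P_k-R_k)$, and (7) follows from (5).

Suppose that $R_k>P_k/10$. Deleting the selected entries lowers $R_k^2$ by at most $2s_kP_k^2/m$, and the other entries change by $-Ey_k$. Therefore
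$$R_{k+1}\ge R_k-20P_ks_k/m-C\eta P_k\sqrt{s_k}.$$
The triangle inequality gives $\tau_k\le R_k+(P_k-R_k)/\sqrt2$. Together with (5), these estimates prove (7).

Split the times $0,\dots,T-2$ into consecutive windows, closing a window as soon as its block sizes sum to at least $m/2$. By Lemma 1 there are $O(L)$ windows. In one window, let $k_*$ minimize $p_k$. Put $a=\eta m$ and
$$u_k=a+\sum_{k_*\le l<k}s_l\quad(k\ge k_*),\qquad u_k=a+\sum_{k<l<k_*}s_l\quad(k<k_*).$$
Lemma 2, applied between $k$ and $k_*$, gives $u_k\le Cm(p_k+\eta)$. So (7) implies
$$\frac{\Phi_{k+1}}{\Phi_k}\le0.8\Big(1+C\,\frac{a\sqrt{s_k}+s_k}{u_k}\Big).$$
Define $z_k\ge0$ by $z_k^2=a^2\big(1/u_k-1/(u_k+s_k)\big)$. Then $a\sqrt{s_k}/u_k=z_k\sqrt{1+s_k/u_k}$, whence
$$1+\frac{a\sqrt{s_k}+s_k}{u_k}\le(1+z_k)\Big(1+\frac{s_k}{u_k}\Big).$$
Using $\log(1+Cx)\le C\log(1+x)$ and $Cz\le0.1+C'z^2$, we obtain
$$\log\frac{\Phi_{k+1}}{\Phi_k}\le-0.1+Cz_k^2+C\log\frac{u_k+s_k}{u_k}.$$

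On each side of $k_*$, the intervals $[u_k,u_k+s_k)$ are adjacent and lie in $[a,a+2m]$. The last two terms therefore telescope, and their sum over the window is $O(\eta m+\log(1/\eta))$. Now sum over all windows, and use $\Phi_0\le2P_0$, $\Phi_{T-1}\ge\eta P_{T-1}$ and (5). This gives
$$T\le C\big(\eta mL+L\log(1/\eta)+\log(m/\varepsilon)\big).$$
Since $\eta\ge1/m$, the last two terms are $O(L\log m)=O(\eta mL)$.

**Lower bound for $K\le4$.** Let $g=\min\{\eta/3,g_0\}$, where $g_0$ is a small absolute constant. Put
$$d=\lfloor gm/4\rfloor,\qquad N=m-2d,\qquad f=10g,\qquad w=(1,1-g,\dots,1-g)^T\in\mathbb R^d.$$
Split the rows into $D=\{1,\dots,d\}$, a set $B$ of size $N$, and a set $H$ of size $d$. Let $G$ be symmetric with unit diagonal. Its only nonzero off-diagonal entries are
$$G_{i,i+1}=-g\ \ (1\le i<d),\qquad G_{ij}=-\frac fN\ \ (i\in D,\ j\in B),\qquad G_{ij}=-\frac{\alpha w_i}d\ \ (i\in D,\ j\in H).$$
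The number $\alpha=\Theta(g^{3/2})$ is fixed below. Then $\|G-I\|\le2g+f\sqrt{d/N}+\alpha\le3g\le\eta$.

Let $r_0$ equal $w$ on $D$, $1-g$ on $B$, and $0$ on $H$. We follow $d+3$ iterations.

*Iterations $1,\dots,d$ select the single rows $1,\dots,d$.* Inductively, before iteration $j$, row $j$ has residual $1$. Later rows of $D$ have residual $1-g$, row $j-1$ has $0$, and earlier rows have $g$. The residual is at most $\alpha$ on $H$, and equals $1-g+(j-1)f/N\le1-0.9g$ on $B$. The squared threshold is at least
$$\tfrac12\big(1+(1-g/2)(1-g)^2\big)\ge1-1.25g>(1-0.9g)^2.$$
So only row $j$ is selected, and (2) gives the next state.

*Iteration $d+1$ selects $B$.* Indeed, the residual is now $\beta=1-g+fd/N$ on $B$ and $(g,\dots,g,0)$ on $D$. On $H$ it is $\alpha\bar w$, where $\bar w$ is the mean of $w$.

*Iteration $d+2$ selects $D$.* The entries on $D$ are now $f\beta$ or $f\beta+g$, so each is at least $0.9$ times the maximum. The entries on $H$ are $O(g^{3/2})$. Those on $B$ vanish, so the threshold is below $0.9$ times the maximum.

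In this iteration the vector $y$ of (2) equals some $z$ on $D$. It does not depend on $\alpha$, and a Neumann series gives $9g\le z_i\le12g$. Afterwards the residual is $0$ on $D$, $\beta'$ on $B$, and $\alpha h$ on $H$, where
$$\beta'=\frac fN\sum_iz_i=\Theta(g^3),\qquad h=\bar w+\frac{w^Tz}d=\Theta(1).$$
Neither $\beta'$ nor $h$ depends on $\alpha$. We define $\alpha>0$ by $(1-g)\alpha^2h=\beta'$.

*Iteration $d+3$ selects $H$*, because $\alpha h>2\beta'$. It leaves $\alpha^2hw$ on $D$, $\beta'$ on $B$, and $0$ on $H$. Thus
$$r_{d+3}=\rho r_0,\qquad\rho=\alpha^2h=\Theta(g^3),$$
and the cycle repeats forever.

Since $\|r_d\|^2\ge(1-2.5g)m\ge(1-2.5g)\|r_0\|^2$, we have $\|e_d\|^2>\|e_0\|^2/2$. Consequently
$$T>d\Big(1+\Big\lfloor\frac{\log(1/(2\varepsilon))}{2\log(1/\rho)}\Big\rfloor\Big)\ge c\,m(K-1)L.$$

**Lower bound for $K\ge4$.** Let $g=\eta/2$ and $G=I-g(\Pi+\Pi^T)$, where $\Pi$ is the cyclic shift. Since $2g<1$, there is $\rho\in(0,1)$ with $g/\rho+g\rho^{1-m}=1$. Take
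$$r_0=(1,\ g\rho^{2-m},\ g\rho^{3-m},\ \dots,\ g\rho^{-1},\ 0)^T.$$
All entries but the first are at most $\rho-g<0.7<1/\sqrt2$. So only row $1$ is selected, and (2) gives $r_1=\rho\Pi r_0$. Hence $\|e_k\|=\rho^k\|e_0\|$ for all $k$. Finally,
$$\rho^{m-1}\ge\frac g{1-g}=\frac{K-1}{K+3},\tag{8}$$
so $T\ge(m-1)(K-1)\log(1/\varepsilon)/8$. ∎

**Remark 1.** For every fixed $K>1$, these orbits have asymptotic factor $1-O_K(1/m)$ per iteration. No refinement of the analysis in [6] can therefore give a factor below $1$ that depends only on the condition number. Since the rows have unit norm, the lower bound also applies to the distance-based GDBK method of [6].

**Remark 2.** The worst-case count of the single-row Motzkin method has order $mKL$. The upper bound follows from (3) and Lemma 1, whose proof applies with $\tau_k=P_k$. For the lower bound, use the last orbit, which the Motzkin method follows for every $K>1$, together with (8). The example $G=I$, $r_0=(1,\dots,1)^T$ supplies the constant term of $L$. Thus the GMBK blocks improve the worst-case count by a factor of order $1/\eta$, which is bounded once $K\ge2$.

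## 4 The variant without the mean term

**Theorem 2.** For each $\xi\in(0,1)$ there are $c,C>0$ such that, whenever $K\le2$ and $\eta^2m\ge C\log m$,
$$c\,m(K-1)^2L\le T_\xi(m,K,\varepsilon)\le C\,m(K-1)^2L.$$
The lower bound is attained by square matrices with unit rows.

*Proof.* Let $t=\sqrt\xi$. For $\eta>\eta_0$ the upper bound follows from (3). Otherwise (5) gives
$$\log\frac{P_{k+1}}{P_k}\le t-1+2\eta\sqrt{s_k}\le-\frac{1-t}2+\frac{2\eta^2s_k}{1-t}.$$
Summing and using Lemma 1, we get $T\le C(\log(m/\varepsilon)+\eta^2mL)\le C\eta^2mL$.

For the lower bound, let
$$g=\eta/10,\qquad s=\lceil(tg)^{-2}\rceil,\qquad J=\lfloor m/(s+1)\rfloor.$$
Then $J\ge c\eta^2m$, and we may assume $J\ge20$. Take groups $M_1,\dots,M_J$ of $s$ rows and single rows $\ell_1,\dots,\ell_J$, with indices modulo $J$.

Let $G$ have unit diagonal, and fix $\rho\in(g,1]$. The $i$-th rows of $M_j$ and $M_{j+1}$ have inner product $-g$. Every row of $M_j$ has inner product $-\rho/(st)$ with $\ell_j$. All other off-diagonal entries vanish. Then $\|G-I\|\le2g+1/(t\sqrt s)\le3g$.

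Let $r_0$ equal $1/t$ on $\ell_J$, $1$ on $M_1$, and $(\rho-g)\rho^{j-2}$ on $M_j$ for $2\le j<J$. Let it vanish elsewhere. The threshold is $1$, so the block is the orthonormal set $M_1\cup\{\ell_J\}$. After the step, the residual is $\rho/t$ on $\ell_1$, $\rho$ on $M_2$, and $g+\rho/(st^2)$ on $M_J$. We make two choices of $\rho$.

First, by the intermediate value theorem, some $\rho\in(g,1)$ solves
$$(\rho-g)\rho^{J-2}=g+\rho/(st^2).$$
For this value, $r_1$ is $\rho$ times a cyclic shift of $r_0$, and $\rho^{J-1}\ge g$. Hence
$$T\ge\frac{(J-1)\log(1/\varepsilon)}{2\log(1/g)}.$$

Second, take $\rho=1$. The block at time $k\le J/4$ is then $M_{k+1}\cup\{\ell_k\}$, and for these times
$$\frac{\|e_k\|^2}{\|e_0\|^2}\ge\Big(\frac34-\frac1J\Big)(1-g)^2\,\frac{1-3g}{1+3g}>\frac12.$$
So $T\ge J/4$. The larger of the two bounds is at least $cJL$. ∎

**Remark 3.** Let $K-1=m^{-1/3}$, with $\varepsilon$ and $\xi$ fixed. The worst-case counts of the Motzkin method, the GMBK method and the $\xi$-variant then have orders $m$, $m^{2/3}$ and $m^{1/3}$, respectively.

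## 5 Gaussian solutions

The examples above use specially chosen residuals. We now adopt the test setting of [6], in which $x_0=0$, $x_\star\sim N(0,I)$ and $b=Ax_\star$.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. For every $\delta\in(0,1)$ and $m\ge m_0(\delta)$, there is a nonsingular $A\in\mathbb R^{m\times m}$ with $K(A)\le C/\delta^2$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\|x_k-x_\star\|^2\ge\frac{c\,\delta^2}m\,\|x_\star\|^2\qquad\text{for all }k\le cm.$$

The idea is that exact projections erase the randomness on large groups of rows. These groups later move together, and they create on a path of rows a residual like the one in Section 3.

*Proof.* Choose absolute constants in this order: $\Gamma$ large, $M$ large in terms of $\Gamma$, and $\beta$ small in terms of $M$. Constants in $O(\cdot)$ do not depend on these or on $\delta$, once $m$ is large.

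**Step 1: the matrix.** Let
$$N=\lfloor m/3\rfloor,\qquad N'=\lfloor\beta^4N\rfloor,\qquad J=\lfloor\beta^8N'\rfloor.$$
Take disjoint sets of rows $X_1,X_2,W,Z,\{h\}$ of sizes $N,N,N',J,1$. Put $c_1=1/2$, $c_2=1/4$ and $w=(1,0.6,\dots,0.6)^T\in\mathbb R^Z$. For $i\in W$, let the $v_i$ be independent of each other and of $x_\star$, equal to $2$ with probability $1/3$ and to $-1$ otherwise.

Let $\hat G$ be symmetric of order $m$ with unit diagonal. Its only nonzero off-diagonal entries are
$$\hat G_{hi}=-\frac{c_a}{\sqrt N}\ \ (i\in X_a),\qquad\hat G_{hi}=-\frac{Mv_i}{\sqrt N}\ \ (i\in W),\qquad\hat G_{ij}=-\frac{\Gamma w_j}{N'}\ \ (i\in W,\ j\in Z),$$
and $-0.4$ between consecutive rows of $Z$. The $(h,W)$ block has norm at most $\beta$, and the $(W,Z)$ block has norm at most $\beta^3$. So the spectrum of $\hat G$ lies in $[0.1,1.9]$.

Let $\hat A$ be the lower triangular Cholesky factor of $\hat G$, with $h$ ordered last. Only row $h$ depends on $v$. Put $Q=20/\delta$ and $\nu=\beta^2/(3Q)$, and obtain $A$ by multiplying row $h$ by $\nu$. Then $K(A)\le19/\nu^2$.

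The vector $\hat r_k=\hat Ae_k$ differs from $r_k$ only in entry $h$. Row scaling does not change a projection, so we use (2) with $\hat G$ and $\hat r_k$. Put $d_k=\hat G^{-1}\hat r_k$. Then $d_{k+1}=d_k-y_k$, so $d_k^{(i)}$ changes only when row $i$ is selected. The norms of $d_k$, $\hat r_k$ and $e_k$ agree up to absolute factors.

**Step 2: row $h$ is not selected early.** Let $k_0$ be the first time with $\tau_k<\beta^2$. Let $k'$ be the smaller of $k_0$ and the first selection time of $h$. For $k\le k'$, write
$$\hat r_k^{(h)}=\hat r_0^{(h)}+S_k+S_k',$$
where $S_k$ and $S_k'$ are the contributions of $X_1\cup X_2$ and of $W$.

The initial residuals on $X_1\cup X_2$ are independent standard normals. Up to time $k'$, each stays unchanged until it is selected and then stays zero. So $S_k$ is a partial sum of the numbers $c_ar_0^{(i)}/\sqrt N$, taken in order of decreasing $|r_0^{(i)}|$. Conditioning on the magnitudes and applying Kolmogorov's inequality gives $\Pr(\max_k|S_k|\ge Q)\le Q^{-2}$.

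To treat $S_k'$, first fix a deterministic $\hat r_0$ whose squared norm on $W\cup Z$ is at most $2N'$, and keep $v$ random. Before $k'$, the subsystem $W\cup Z$ undergoes only its own orthogonal projections. Hence $\sum_{l<k}y_l$ has norm $O(\sqrt{N'})$ on it. Once selected, a row of $W$ thus has residual $O(\beta^3)<\beta^2$, and it is not selected again before $k'$.

Reveal $v_i$ just after row $i$ is selected. The residual $r_k$, the event $k<k'$, and on this event the vector $y_k$, depend only on values already revealed. Since $\mathrm Ev_i=0$, the stopped process
$$S_k'=\frac M{\sqrt N}\sum_{l<k}\sum_{i\in W}v_iy_l^{(i)}$$
is a martingale. Its variance is $O(M^2N'/N)\le1$, so it reaches $Q$ in absolute value with probability at most $Q^{-2}$.

For Gaussian $x_\star$, the entries of $\hat r_0$ other than $h$ are independent of $v$, and they meet the norm condition with probability $1-o(1)$. Given these entries and $v$, the entry $\hat r_0^{(h)}$ is normal with variance at least $0.1$, so its density is at most $2$. Integrating over its value gives
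$$\Pr\big(|\hat r_0^{(h)}|<Q,\ \max_k|S_k'|\ge Q\big)\le4/Q+o(1).$$
Since $3Q\nu=\beta^2$, row $h$ is selected before $k_0$ with probability at most $2Q^{-2}+4/Q+o(1)$.

Put $B_a=\{i\in X_a:|r_0^{(i)}|\ge2\beta^2\}$ and $W_+=\{i\in W:v_i=2\}$. Note that $d_0^{(h)}$, given $v$, is normal with variance at least $1$. So, with probability at least $1-\delta$, row $h$ is not selected before $k_0$ and
$$|d_0^{(h)}|\ge\delta/2,\qquad|X_a\setminus B_a|\le2\beta^2N,\qquad|W_+|\ge N'/4,\qquad\|x_\star\|^2\le2m.$$
By averaging, some fixed $v$ has the same property. We fix this $v$ and work on this event. The rest of the proof is deterministic.

**Step 3: the groups move together.** Since $P_{k_0}<2\beta^2$, all rows of $B_a$ have been selected and have residual zero at time $k_0$. Hence $d_{k_0}^{(i)}=c_ad_0^{(h)}/\sqrt N\ne0$ on $B_a$.

From then on, the rows of $B_a$ have equal residuals and are selected together. Call such a selection a *jump*. Both groups must jump, because $d_k\to0$.

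Up to the first jump, at time $k_1$, the residual on $B_a$ is $c_a(d_0^{(h)}-d_k^{(h)})/\sqrt N$. Thus only $B_1$ jumps at $k_1$. Let $u$ be its residual at that time; by symmetry we may assume $u>0$. Since $P_{k_1}\le\sqrt2u$ and $\|d_{k_1}\|\ge\delta/8$, we have
$$\|d_k\|=O(u\sqrt N)\quad(k\ge k_1),\qquad u\sqrt N\ge c\delta.\tag{9}$$

Consider a time $k\ge k_1$ at which exactly one group $B_a$ jumps, with residual $\alpha\in[u/2,u]$. The off-diagonal entries of row $h$ of $\hat G$ outside $B_1\cup B_2$ have norm $O(\beta)$. Also $\|y_k\|=O(u\sqrt N)$ and $|\hat r_k^{(h)}|\le\sqrt2u/\nu$. On $B_a$ we have $y_k^{(i)}=\alpha+c_ay_k^{(h)}/\sqrt N$. Row $h$ of (2) therefore gives
$$\begin{aligned}y_k^{(h)}&=\Big(\frac{c_a\alpha}{1-c_a^2}+O(\beta u)\Big)\sqrt N&&\text{if }h\in\mathcal I_k,\\ \hat r_{k+1}^{(h)}&=\big(c_a\alpha+O(\beta u)\big)\sqrt N&&\text{if }h\notin\mathcal I_k.\end{aligned}\tag{10}$$
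Call such a jump *clean* if $h\notin\mathcal I_k$ or $W\cap\mathcal I_k=\emptyset$.

We claim that the first or the second jump is clean. Suppose that $h\in\mathcal I_{k_1}$, and let $k_2$ be the time of the next jump. On $(k_1,k_2]$, the vector $d_k$ is constant on $B_1\cup B_2$. Its entry $h$ changes only in steps that make the residual of $h$ zero, as it is at time $k_1+1$. By (9),
$$d_k^{(h)}=d_{k_1+1}^{(h)}+O(\beta u\sqrt N)\qquad(k_1<k\le k_2).\tag{11}$$
By (10) and (11), the residual at time $k_2$ is $O(\beta u)$ on $B_1$ and $2u/3+O(\beta u)$ on $B_2$. So only $B_2$ jumps, and $u/3\le\tau_{k_2}\le P_{k_2}\le u$.

For $i\in W$ and $k\ge k_1$, (9) gives
$$r_k^{(i)}=d_k^{(i)}-Mv_id_k^{(h)}/\sqrt N+O(\beta u).\tag{12}$$
If row $i$ were not selected during $[k_1,k_2)$, then (10)–(12) would give $|r_{k_2}^{(i)}|\ge Mu/2>P_{k_2}$, which is impossible. Its residual therefore vanishes at some time in $(k_1,k_2]$. By (11) and (12), $|r_{k_2}^{(i)}|=O(M\beta u)<\tau_{k_2}$. So the second jump is clean.

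**Step 4: a clean jump creates the slow residual.** Let a clean jump occur at time $k$. The selected rows of $W\cup Z$ are orthogonal to all other selected rows. Hence $y_k$ has norm $O(u\sqrt{N'})$ on $W\cup Z$.

Its part on $Z$ changes each residual on $W$ by $O(u)$. Its part on $W$ changes each residual on $Z$ by $O(\Gamma u)$. The $(Z,Z)$ block is strictly diagonally dominant, so the entries of $y_k$ and $r_{k+1}$ on $Z$ are $O(\Gamma u)$.

If $h\notin\mathcal I_k$, then (10) gives $|r_{k+1}^{(h)}|\ge\nu u\sqrt N/10$, while all other residuals are $O(\Gamma u)$. Thus $\mathcal I_{k+1}=\{h\}$.

In either case, $h$ is selected with $y^{(h)}/\sqrt N\in[u/10,u]$. Put $\lambda=My^{(h)}/\sqrt N$. Just after this selection, the residual is

- zero on $h$;
- $\lambda v_i+O(u)$ on $W$;
- $O(\Gamma u)$ on all other rows.

The set $W$ carries weight $O(\beta^4)$ in the mean. So the threshold lies in $[1.4\lambda,1.5\lambda]$, and the next block is exactly $W_+$. This block is orthonormal. After it, the residual on $Z$ is $\Lambda w+O(\Gamma u)$ entrywise, where
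$$\Lambda=\frac\Gamma{N'}\sum_{i\in W_+}y^{(i)}\ge\frac{\Gamma Mu}{30}.$$
Since $M$ is large, each entry on $Z$ is within $0.01\Lambda$ of $\Lambda w_j$.

**Step 5: the method advances one row at a time.** For $i\notin Z\cup\{h\}$ and $k\ge k_1$, (9) and (12) give $r_k^{(i)}-d_k^{(i)}=O(Mu)$. Now $|r_{k_1}^{(i)}|\le\sqrt2u$, and $d_k^{(i)}$ changes only in steps that make the residual of row $i$ zero. So all these residuals remain $O(Mu)$, which is below $\Lambda/2$ because $\Gamma$ is large.

Call the first row of $Z$ not selected since the end of Step 4 the *front*. We claim that its residual lies in $[0.98\Lambda,1.02\Lambda]$, that later rows of $Z$ are unchanged, and that earlier rows have absolute residual at most $0.41\Lambda$.

In such a state the threshold exceeds $0.69\Lambda$, so only the front and $h$ can be selected. Row $h$ is orthogonal to $Z$. Selecting the front adds $0.4$ times its residual to each neighbor. The new front then differs from $\Lambda$ by at most $(0.01+0.4\cdot0.02)\Lambda$. This proves the claim by induction.

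After $\lfloor J/2\rfloor$ further iterations, at least $J/2$ rows of $Z$ still have residual at least $0.59\Lambda$. The error is nonincreasing, so (9) gives
$$\|e_k\|^2\ge cJ\Lambda^2\ge c'\delta^2\qquad(k\le J/2).$$
Since $J\ge cm$ and $\|x_\star\|^2\le2m$, the theorem follows. ∎

**Remark 4.** The constants in Theorem 3 have not been optimized, and the condition number is a large constant. We do not know whether a linear lower bound holds with high probability for Gaussian solutions when $K$ is close to $1$.
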